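# Unknown View Tomography of Disordered Globular Molecules from Second Moments at Constant Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second moment of centered projection images with uniformly random views gives a system of high-rank quadratic equations for a three-dimensional density. These equations leave one orthogonal matrix undetermined at every angular degree. For a molecule of $N$ point atoms, existing provable algorithms remove the ambiguity by resolving individual pairs of atoms, which requires ever finer resolution as $N$ grows. We prove that a fixed resolution suffices for disordered globular molecules. Take any separated arrangement of atoms with comparable positive weights that fills a globular region around the center of rotation, and displace the atoms independently at random on a fixed small scale. With probability at least $1-\varepsilon$, a polynomial-time algorithm recovers all positions and weights, up to an orthogonal transformation, from a frequency band that does not depend on $N$. Small measurement errors are amplified by at most $N^{O(\log N)}$. If the arrangement is amorphous, the factor is $N^{O(1)}$, and $(1+\sigma^4)N^{O(1)}$ images with noise level $\sigma$ suffice. The bandwidth is optimal up to a constant factor.

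## I. Introduction

Quadratic equations with high-rank measurement matrices appear when a signal is observed through its correlations. Huang, Gupta and Dokmanić [1] proved that such systems can be solved efficiently when the matrices are random and rotation invariant. They left open the structured matrices of the applications that motivated their work. One of these applications is unknown view tomography, the basic model of single-particle cryo-electron microscopy.

In this problem a molecule $f=\sum_{i=1}^Nw_i\delta_{x_i}$ in $\mathbb R^3$ is rotated by an unknown uniformly random rotation, projected to a plane and recorded in noise. Kam [2] observed that correlating many centered images gives

$$
M(\xi,\xi')=\int_{SO(3)}\hat f(Q\xi)\,\overline{\hat f(Q\xi')}\,dQ,\qquad |\xi|,|\xi'|\le\Omega, \tag{1}
$$

where $\hat f$ is the Fourier transform and $\Omega$ is the available bandwidth. At a high noise level $\sigma$, estimating (1) takes on the order of $\sigma^4$ images, whereas the third moment takes $\sigma^6$ [3]. However, (1) does not change if each spherical harmonic component of a density is transformed by its own orthogonal matrix. No isometry bound like the one in [1] can therefore hold, and recovery must use the atomic structure.

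We ask what bandwidth makes that structure usable. Atoms at unit spacing occupy a ball of radius $R\asymp N^{1/3}$. At constant $\Omega$, the moment (1) has $O(N)$ resolution cells, which are shared by $N^2$ pairs of atoms.

We prove that constant $\Omega$ is nevertheless enough, with probability as close to one as desired, for every randomly perturbed globular arrangement. The algorithm works outward from the center of rotation. The atoms within radius $t/4$ determine the missing orthogonal matrices up to a degree that is a large multiple of $t$. Those degrees resolve the atoms out to radius $t$, and the process repeats.

### A. Prior art

Zehni et al. [4] and Huang et al. [5] reconstruct densities from rotation-invariant features by nonconvex optimization, without a global guarantee. Bhamre, Zhang and Singer [6] estimate the missing matrices from a related structure that is already known. Our extrapolation step follows the same principle, with the recovered interior of the molecule as the known structure. Extending a partial atomic model is also common practice in crystallography.

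The closest theorem is due to Bendory, Khoo, Kileel, Mickelin and Singer [7]. They show that generic point masses are determined by the exact second moment, and they give a polynomial-time algorithm. Related uniqueness results and algorithms appear in [8], [9]. These methods read off individual radii and pairwise inner products. They give no quantitative stability at a bandwidth independent of $N$.

Uniqueness and qualitative stability are known for sparsity in a generic basis and for other generic priors [10], [11], without efficient algorithms. For the analogous problem over the cyclic group, [12] gives evidence of computational hardness.

Frequency marching was developed in [13] and [3]. Liu and Moitra [14] used it to obtain quasipolynomial smoothed guarantees from third moments in the model without projection. As in their work, we limit the accumulation of error by taking geometrically growing steps. Our singular value bound uses the small-ball method of Koltchinskii and Mendelson [15]. Our lower bound is in the spirit of the resolution thresholds for super-resolution [16].

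### B. Paper outline

Section II describes the model, the spectral initialization and the updates. Section III proves the main theorem. Section IV bounds the number of images and shows that the bandwidth is optimal in order. The lemmas are proved in the Appendix.

## II. Problem formulation

### A. Globular molecule model

Write $B(y,r)$ for a ball and $B(r)=B(0,r)$. Fix $\beta\ge2$. Throughout, the molecule satisfies

$$
|x_i-x_k|\ge1\quad(i\ne k),\qquad 1\le w_i\le\beta,\qquad |x_i|\le\beta R+1. \tag{2}
$$

We observe any function $\tilde M$ with $|\tilde M-M|\le\eta$ on the domain in (1). For an estimate $g$ with $N$ atoms $(w_i',x_i')$, define

$$
\operatorname{dist}(g,f)=\min_{Q\in O(3),\,\pi}\ \max_i\big(|w'_{\pi(i)}-w_i|+|x'_{\pi(i)}-Qx_i|\big),
$$

where $\pi$ ranges over permutations. The moment (1) cannot distinguish molecules at distance zero.

A template $(w_i,y_i)_{i\le N}$ is *globular* if the following hold.

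- **(G1)** $|y_i-y_k|\ge2$ for $i\neq k$, $1\le w_i\le\beta$, and $|y_i|\le\beta R$.
- **(G2)** For every unit vector $\theta$ and every $s\in[\beta,R]$, the set of $r\in[s/2,s]$ for which $r\theta$ is within distance $\beta$ of some $y_i$ has length at least $s/\beta$.

Condition (G2) holds, for example, if every point of $B(R)$ is within distance $\beta$ of the template. Globular templates have $N\asymp R^3$. The *perturbed molecule* has positions $x_i=y_i+\zeta_i$, where the $\zeta_i$ are independent and uniform in $B(\rho)$ for a fixed $\rho\in(0,1/2]$. The algorithm does not know the template.

A random template, independent of the $\zeta_i$, is *amorphous* if (G1) holds almost surely and the measure $\sum_iw_i\delta_{y_i}$ has two properties:

- its restrictions to any two sets more than $\beta$ apart are independent;
- its mean on $B(R)$ is a constant multiple of Lebesgue measure.

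An example is the Matérn hard-core process. Give the points of a unit-rate Poisson process independent uniform marks, and keep each point whose mark is the smallest within distance 2. Assign i.i.d. weights in $[1,2]$, and restrict to any fixed region between $B(R)$ and $B(\beta R)$, with $\beta\ge4$.

For this example (G2) fails with probability at most $Ce^{-c\beta}$, with absolute constants. Indeed, unit balls spaced 7 apart along a ray are occupied independently with a fixed positive probability. Apply Hoeffding's inequality and take a union bound over integer $s\ge\beta-1$ and a $1/s$-net of directions.

### B. Rotation-invariant features

We choose a large integer $\Lambda$ depending on $\beta$, then a large integer $t_0$, and we assume that $R$ is large in terms of both. Unless stated otherwise, $c$ and $C$ depend only on $\beta$. Set

$$
\Omega=t_0^{20},\qquad\gamma=t_0^{-7},\qquad t_j=2^jt_0,\qquad L_j=\Lambda t_j .
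$$

Let $J$ be the first index with $t_J\ge\beta R+1$, so that $t_J\le4\beta R$. For $1\le j\le J$, define the inner window and the target annulus

$$
W_j=B(t_j/4),\qquad T_j=\{t_j/4\le|x|\le2t_j\}.
$$

Fix a radial probability density $\psi_1$ whose Fourier transform is supported in $B(1)$ and which satisfies $\psi_1+|\nabla\psi_1|\le Ce^{-c|x|^{1/2}}$. One can take the normalized square of the inverse transform of the bump $\exp(-1/(1-4|\xi|^2))$, $|\xi|<1/2$. Put $\psi(x)=\Omega^3\psi_1(\Omega x)$ and $u=\psi*f$.

Let $\mathcal H_\ell$ be the real spherical harmonics of degree $\ell$, and let $\mathcal K=L^2(\mathbb R_+,r^2dr)$. A function $v\in L^2(\mathbb R^3)$ has components

$$
v_\ell:\mathcal H_\ell\to\mathcal K,\qquad (v_\ell b)(r)=\int_{S^2}v(r\theta)b(\theta)\,d\theta,
$$

and $\|v\|_2^2=\sum_\ell\|v_\ell\|_F^2$, where $\|\cdot\|_F$ is the Hilbert–Schmidt norm. Write $F_\ell=u_\ell$ and $S_\ell=F_\ell F_\ell^*$.

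By Schur orthogonality, the operator with kernel $\int u(Qx)u(Qx')\,dQ$ acts on $\mathcal K\otimes\mathcal H_\ell$ as $S_\ell\otimes I/(2\ell+1)$. Its kernel in the Fourier domain is $\hat\psi(\xi)\hat\psi(\xi')M(\xi,\xi')$. Substitute $\tilde M$ for $M$, take the partial trace over $\mathcal H_\ell$, and keep the real symmetric part. By Plancherel's theorem, the result $\tilde S_\ell$ satisfies

$$
\|\tilde S_\ell-S_\ell\|_F\le C\sqrt{2\ell+1}\,\Omega^3\eta. \tag{3}
$$

We call $f$ *regular*, with given thresholds $\tau_1,\dots,\tau_J\ge1$, if the following hold.

- **(R1)** The number $0$ and the radii of the atoms in $B(2t_0)$ are pairwise at least $\gamma$ apart.
- **(R2)** $\|1_{W_j}F_\ell b\|\ge\tau_j\|b\|$ for all $1\le j\le J$, $\ell\le L_j$ and $b\in\mathcal H_\ell$.

Condition (R1) concerns only a bounded number of atoms. The amplification of error is measured by

$$
\kappa_j=1+\max_{2\le\ell\le L_j}\frac{\|1_{T_j}F_\ell\|}{\tau_j},\qquad K_j=\Omega^5\kappa_j,\qquad \Gamma=R^4\prod_{j=1}^JK_j, \tag{4}
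$$

where $\|\cdot\|$ is the operator norm. Separation gives $u\le C\Omega^3$, so $\|1_{T_j}F_\ell\|\le C\Omega^3t_j^{3/2}$ and

$$
K_j\le t_j^{200}. \tag{5}
$$

Regularity and the quantities in (4) are invariant under $O(3)$.

### C. Spectral initialization

At degrees 0 and 1 the ambiguity is harmless. It consists of a sign, which positivity fixes, and a global orthogonal transformation.

For $\ell=0,1$, let $\tilde F_\ell\tilde F_\ell^*$ be the best positive semidefinite approximation of $\tilde S_\ell$ of rank at most $2\ell+1$. Choose the sign of $\tilde F_0$ so that the corresponding radial function has a larger positive part than negative part in norm. Let $v^{(0)}$ have these two components and no others.

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ of Gevrey class 2 that equals 1 on $[-1,1]$ and is supported in $(-2,2)$. Among the numbers $r\in\frac{\gamma}{100}\mathbb Z\cap[\gamma/2,t_0+1]$ with

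$$
\big\langle v^{(0)},\chi(100(|x|-r)/\gamma)\big\rangle\ge\tfrac12,
$$

keep a maximal $\gamma/2$-separated subset $\{r_i\}$. Define the cutoffs and *centers* of level 0 by

$$
\chi_i(x)=\chi\big(10(|x|-r_i)/\gamma\big),\qquad z_i=\frac{\langle v^{(0)},x\chi_i\rangle}{\langle v^{(0)},\chi_i\rangle}.
$$

**Lemma 1.** *Let $f$ be regular and $\eta\le R^{-4}$. After an orthogonal transformation of $f$, we have $\|\tilde F_\ell-F_\ell\|_F\le C\Omega^3\eta$ for $\ell=0,1$. The centers correspond to distinct atoms, including all atoms in $B(t_0)$. After relabeling, $|z_i-x_i|\le1/50$ and $|r_i-|x_i||\le\gamma/50$, and $\chi_i$ equals 1 at $x_i$ and 0 at every other atom.*

We use this orientation of $f$ from now on.

### D. Extrapolation and updates

Let $g$ be the current atomic estimate. For $j\ge1$ and $2\le\ell\le L_j$, set

$$
H=1_{W_j}(\psi*g)_\ell,\qquad Z=H\max(H^*H,\tau_j^2)^{-1},\qquad v^{(j)}_\ell=\tilde S_\ell Z, \tag{6}
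$$

where the maximum is applied to the eigenvalues. Put $v^{(j)}_\ell=\tilde F_\ell$ for $\ell\le1$ and $v^{(j)}_\ell=0$ for $\ell>L_j$. If the data are exact and $\psi*g=u$ on $W_j$, then (6) returns $F_\ell$ at *all* radii.

To truncate the degrees smoothly, let $Q_j$ be a random rotation whose density with respect to Haar measure is proportional to $(\sin(n\alpha/2)/\sin(\alpha/2))^6$. Here $\alpha$ is the rotation angle and $n=\lfloor L_j/3\rfloor$. Under Haar measure the angle has density proportional to $\sin^2(\alpha/2)$, so direct integration gives

$$
\mathbb E\,\alpha(Q_j)^2\le C/L_j^2. \tag{7}
$$

The density of $Q_j$ is a combination of characters of degree at most $L_j$. Hence $P_jv=\mathbb E[v\circ Q_j]$ multiplies each component by a number in $[-1,1]$, and this number is zero for $\ell>L_j$. Put $P_0=I$.

**Lemma 2.** *Under the hypotheses of Lemma 1, for every $g$ and $1\le j\le J$,*

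$$
\|P_j(v^{(j)}-u)\|_{L^2(T_j)}\le3\kappa_j\|\psi*(g-f)\|_{L^2(W_j)}+R^2\eta .
$$

The algorithm alternates two operations. Each center carries one estimated atom, which starts at that center with weight 1.

**Detection of level $j\ge1$.** Let $\phi_z(x)=\chi(100|x-z|)$. Run through a $1/100$-net of $\{t_{j-1}\le|z|\le t_j\}$, keeping $v^{(j)}$ fixed. Accept $z$ as a new center if $\langle P_jv^{(j)},\phi_z\rangle\ge1/2$ and no existing center is within distance $1/2$. A new center $z_i$ receives the cutoff $\chi_i(x)=\chi(10|x-z_i|)$.

**Sweep.** Let $\varphi_i(x)=\chi_i(x)(1,x-z_i)\in\mathbb R^4$. For all centers simultaneously, with $j$ the level of $z_i$, compute

$$
(m_i,m_i')=\langle g,\varphi_i\rangle+\big\langle P_j(v^{(j)}-\psi*g),\varphi_i\big\rangle. \tag{8}
$$

The new weight $w_i'$ is the projection of $m_i$ onto $[1,\beta]$. The new position $x_i'$ is the projection of $z_i+m_i'/w_i'$ onto $B(z_i,1/50)$. Centers and cutoffs never move.

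**Algorithm.** Run the spectral initialization. For $j=0,\dots,J$, perform $\lceil\log_2(1/\eta)\rceil$ sweeps and then, if $j<J$, detect level $j+1$. Return $g$.

## III. Convergence analysis

Errors travel in both directions. Extrapolation amplifies them outward, and the tails of the band-limited kernel carry them back inward. We control both effects with one weighted norm.

### A. A contraction in weighted norms

Call the centers *correct* if level 0 is as in Lemma 1 and all centers lie within $1/50$ of distinct atoms. In that case put $e_i=|w_i'-w_i|+|x_i'-x_i|$ for detected atoms and $e_i=1$ for the others.

A *profile* is a positive nondecreasing function $p$ on $[0,\infty)$ such that

$$
p(r+s)\le e^{s^{1/3}}p(r)\quad(r,s\ge0),\qquad p(t_j/2)\ge K_j\,p(t_j/4)\quad(1\le j\le J). \tag{9}
$$

Positive linear combinations of profiles are profiles. Define $\|e\|_p^2=\sum_ie_i^2/p(|x_i|)^2$.

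**Lemma 3.** *Assume the hypotheses of Lemma 1 and let the centers be correct. For every profile $p$,*

$$
\left\|\frac{\psi*(g-f)}{p(|\cdot|)}\right\|_2\le C\Omega^4\|e\|_p. \tag{10}
$$

*The errors $e^+_{\rm det}$ of the detected atoms after one sweep satisfy*

$$
\|e^+_{\rm det}\|_p\le\tfrac12\|e\|_p+R^3\eta/p(0). \tag{11}
$$

Randomness is needed only for the next two lemmas. Their constants, and the required size of $t_0$, depend on $\beta$ and $\rho$.

**Lemma 4.** *There is $c_0>0$ such that, for every globular template, the perturbed molecule is regular with $\tau_j=c_0\sqrt{t_j}$ with probability at least $1-C/t_0$.*

**Lemma 5.** *For a perturbed amorphous template and these thresholds, with probability at least $1-1/t_0$ we have $\kappa_j\le C\Omega^{3/2}$ for all $j$ with $t_j\le R/4$.*

We can now state the main result.

**Theorem 1.** *Fix $\beta\ge2$ and $\rho\in(0,1/2]$. There are constants $\Lambda$ and $C$, depending only on $\beta$ and $\rho$, such that the following holds for every integer $t_0\ge C$, for the bandwidth $\Omega=t_0^{20}$, and for all sufficiently large $R$.*

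1. *Let $f$ satisfy (2) and be regular. For every $0<\eta\le1/\Gamma$ and every $\tilde M$ with $|\tilde M-M|\le\eta$, the algorithm returns exactly $N$ atoms, and*
$$\operatorname{dist}(g,f)\le\Gamma\eta .$$
2. *For every globular template, with probability at least $1-C/t_0$, the perturbed molecule is regular with the thresholds of Lemma 4, and $\Gamma\le N^{C\log N}$.*
3. *For an amorphous template, with probability at least $1-C/t_0-\Pr(\text{(G2) fails})$, the perturbed molecule is regular with the same thresholds, and $\Gamma\le N^{C\log t_0}$.*

Taking $t_0=\lceil C/\varepsilon\rceil$ makes the term $C/t_0$ at most $\varepsilon$. Neither the bandwidth nor the exponent in Part 3 then depends on $N$.

*Proof.* **Part 1: Recovery of a regular molecule.**

*a) Two profiles.* Let $p_1=1$ on $[0,t_1/4]$. Let $\log p_1$ increase linearly by $\log K_j$ across each interval $[t_j/4,t_j/2]$, and remain constant afterward. By (5), its slope at $r$ is at most $r^{-2/3}/3$ when $t_0$ is large. Thus $p_1$ is a profile, and $1\le p_1\le\prod_jK_j$.

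Again by (5), $p_2(r)=\exp(r^{1/3})$ is a profile. The first profile will account for noise and the second for undetected atoms.

*b) Refinement.* We show by induction that, on entering stage $j$, the centers are correct and include all atoms in $B(t_j)$. Lemma 1 gives the case $j=0$. For $j<J$, take

$$
p=R^3\eta\,p_1+t_j^2\,p_2/p_2(t_j).
$$

By separation, the undetected atoms contribute at most

$$
t_j^{-4}\sum_{|x_i|>t_j}\exp\big(-2(|x_i|^{1/3}-t_j^{1/3})\big)\le C/t_j\le1
$$

to $\|e\|_p^2$. So (11) gives $\|e^+_{\rm det}\|_p\le\frac12\|e_{\rm det}\|_p+\frac32$. At the start of the stage, $\|e_{\rm det}\|_p\le\beta\sqrt N/(R^3\eta)\le1/\eta$. After the prescribed sweeps, therefore,

$$
\|e\|_p\le5. \tag{12}
$$

*c) Detection.* The window $W_{j+1}$ has radius $t_j/2$. Lemma 2, (10) and (12) give

$$
\begin{aligned}
\|P_{j+1}(v^{(j+1)}-u)\|_{L^2(T_{j+1})}
&\le K_{j+1}\,p(t_j/2)+R^2\eta\\
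&\le\Gamma\eta/R+(2t_j)^{202}e^{-t_j^{1/3}/5}+R^2\eta\le\tfrac18 .
\end{aligned}
$$

Let $Y$ have density $\psi$ and be independent of $Q_{j+1}$. For a net point $z$,

$$
\langle P_{j+1}u,\phi_z\rangle=\mathbb E\langle f,\phi_{z'}\rangle,\qquad z'=Q_{j+1}^{-1}z-Y.
$$

The map $z\mapsto\langle f,\phi_z\rangle$ is $C$-Lipschitz, and (7) gives $\mathbb E|z'-z|\le C(\Lambda^{-1}+\Omega^{-1})$. Since $\phi_z$ is supported in $T_{j+1}$ and $\|\phi_z\|_2\le1$, every detection score is within $1/4$ of $\langle f,\phi_z\rangle$.

A score of at least $1/2$ therefore places $z$ within $1/50$ of an atom. Conversely, every atom in the searched annulus has a nearby net point with score at least $3/4$. The distance test accepts exactly one center for each newly found atom. This completes the induction.

*d) Final error.* At stage $J$ all atoms are detected. The argument in b) now applies with $p=R^3\eta\,p_1$, and (12) yields $e_i\le5R^3\eta\prod_jK_j\le\Gamma\eta$ for every $i$.

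**Part 2: Globular templates.** Lemma 4 gives regularity. By (5), $\Gamma\le R^4t_J^{200J}$. Since $J=O(\log R)$ and $N\asymp R^3$, this is at most $N^{C\log N}$.

**Part 3: Amorphous templates.** Apply Lemma 4 conditionally on the template. Lemma 5 gives $K_j\le t_0^{140}$ whenever $t_j\le R/4$. There are at most $1+\log_2(16\beta)$ other levels, and (5) bounds each of their factors by $(4\beta R)^{200}$. Multiplying these bounds proves the claim. ∎

### B. Running time

For fixed $\beta,\rho,t_0$, the algorithm performs $O(\log R\,\log(1/\eta))$ sweeps. Each sweep or detection consists of polynomially many integrals and operations on matrices of size $O(R)$.

Only polynomially many values of $\tilde M$ are needed. The moment $M$ is an entire function of $|\xi|$, $|\xi'|$ and the angle between the two vectors, bounded by $e^{O(R)}$ on a fixed complex neighborhood of their range. Interpolate $\tilde M$ at $O(R+\log(1/\eta))$ Gauss–Legendre nodes in each variable. The resulting polynomial is within $O(\eta)$ of $M$ in root mean square, which is all that (3) requires. The operators $\tilde S_\ell$ then have polynomial rank.

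The remaining integrals have bounded dimension. Their integrands are built from fixed Gevrey functions, polynomials and exponentials, with polynomially bounded degrees and frequencies. Gaussian quadrature evaluates them to $k$ digits with polynomially many nodes in $R$, $\log(1/\eta)$ and $k$. Numerical errors of order $\eta$ in the scores and in (8) fit within the noise terms above. Thus the algorithm uses $\operatorname{poly}(R,\log(1/\eta))$ arithmetic operations.

## IV. Sample complexity and the resolution limit

### A. Number of images

An image is the planar projection of a uniformly rotated copy of $f$, plus $\sigma$ times Gaussian white noise. We observe only its frequencies below $2\Omega$, and different images are independent.

**Corollary 1.** *Let $0<\delta<1$. On the event in Part 3 of Theorem 1, $(1+\sigma^4)(N/\delta)^{O(1)}$ images suffice to obtain $\operatorname{dist}(g,f)\le\delta$ with probability at least $1-1/N$. On the event in Part 2, $(1+\sigma^4)N^{O(\log N)}\delta^{-O(1)}$ images suffice. The implied constants depend on $\beta,\rho,t_0$.*

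*Proof.* Let $\eta$ be $\delta$ divided by the stated upper bound on $\Gamma$, and put $D=CN^2R/\eta$. Choose a real planar window $\varpi$ with Fourier support in the disk of radius $1/D$, such that $\varpi(0)=1$, $|\nabla\varpi|\le C/D$ and $\|\varpi\|_2\le CD$.

Testing an image against $\varpi(x)e^{-\mathrm i\xi\cdot x}$ gives $\hat f(Q\xi)+O(NR/D)$, plus independent Gaussian noise of known covariance and variance at most $C\sigma^2D^2$. Multiply this statistic by the conjugate of the one at $\xi'$, subtract the noise covariance, and average over $n$ images. This estimates $M(\xi,\xi')$ with bias at most $\eta/3$ and variance at most $C(N^4+\sigma^4D^4)/n$.

Every pair of frequencies can be rotated into the image plane, and $M$ is $CN^2R$-Lipschitz. It therefore suffices to estimate $M$ on $\operatorname{poly}(N/\eta)$ pairs. Chebyshev's inequality and a union bound give $|\tilde M-M|\le\eta$ with $n=(1+\sigma^4)\operatorname{poly}(N/\eta)$. Now apply Theorem 1. ∎

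### B. A constant bandwidth is necessary

Below a constant bandwidth, even an error exponentially small in $N^{1/3}$ prevents recovery.

**Theorem 2.** *Let the positions come from a perturbed globular template, and let the weights be independent of them and i.i.d. uniform on $[1,2]$. There is $c=c(\beta)>0$ with the following property. If $\Omega\le c$ and $R$ is large, there are data with $|\tilde M-M|\le e^{-cR}$ from which any estimator achieves $\operatorname{dist}(g,f)\le1/32$ with probability at most $CR^32^{-N}$. This holds even if the positions are revealed.*

*Proof.* Condition on the positions and put $D=\lfloor N^{1/3}/2\rfloor$. Form $\tilde M$ by replacing $\hat f$ in (1) with its Taylor polynomial of degree less than $D$. For small $c$, the remainder is at most $2N(2\beta R\Omega)^D/D!\le2Ne^{-D}$, which gives the claimed accuracy.

These data depend on the weights through at most $D^3\le N/2$ linear forms. Let $\mathcal N$ be their common kernel, of dimension $k\ge N/2$. We may take the estimator to be deterministic, so that it is constant on each translate of $\mathcal N$.

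A net of $O(3)$ of mesh $1/(20\beta R)$ has at most $CR^3$ elements. By separation, each element determines at most one matching that can achieve distance $1/32$. On each translate of $\mathcal N$, the successful weight vectors therefore lie in at most $CR^3$ cubes of side $1/16$.

Let $\mathcal Q$ be the centered unit cube. Its central section is its largest section parallel to $\mathcal N$. The Rogers–Shephard inequality [21] states that

$$
\operatorname{vol}_k(\mathcal Q\cap\mathcal N)\,\operatorname{vol}_{N-k}(\operatorname{proj}_{\mathcal N^\perp}\mathcal Q)\le\binom Nk .
$$

Integrating over the translates bounds the success probability by $CR^3\binom Nk16^{-k}\le CR^32^{-N}$. ∎

## V. Conclusion

For randomly perturbed globular molecules, the quadratic equations of unknown view tomography can be solved efficiently at a resolution that is a fixed fraction of the atomic spacing. The center of rotation makes this possible, because a few low angular degrees identify the first atoms and each recovered ball determines a larger one.

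The analysis assumes centered images and uniform views. Its constants are far too large to predict the bandwidth needed in practice, and we report no numerical experiments. We proved polynomial stability for amorphous templates and only quasipolynomial stability for arbitrary globular ones. Closing that gap and treating hollow particles remain open.

## Appendix: Proofs of the lemmas

### A. Proof of Lemma 1

Best approximation gives $\|\tilde F_\ell\tilde F_\ell^*-S_\ell\|_F\le2\|\tilde S_\ell-S_\ell\|_F$. By [17, Lemma 5.4], matrices $U,V$ of the same size, with $V$ of full column rank, satisfy

$$
\min_{O\text{ orthogonal}}\|U-VO\|_F^2\le\frac{\|UU^*-VV^*\|_F^2}{2(\sqrt2-1)\,\sigma_{\min}(V)^2}.
$$

Apply this in the span of the columns, using (3) and (R2). Positivity of $u$ fixes the sign at degree 0. Every orthogonal map of $\mathcal H_1$ is induced by an element of $O(3)$. This proves the first claim.

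Each test function $\phi$ in the initialization contains only degrees 0 and 1, is supported in $B(2t_0)$, and has Lipschitz constant at most $Ct_0^8$. Any translate of its support contains at most $Ct_0^3$ atoms. Hence

$$
|\langle v^{(0)}-f,\phi\rangle|\le Ct_0^{11}/\Omega+C\Omega^3\eta\|\phi\|_2\le Ct_0^{-9}.
$$

Every retained $r$ is thus within $\gamma/50$ of an atomic radius, and every atom in $B(t_0)$ produces a score above the threshold. By (R1), exactly one $r_i$ is kept for each atom found, and $\chi_i$ isolates that atom. Finally, $\langle f,\chi_i\rangle=w_i$ and $\langle f,x\chi_i\rangle=w_ix_i$, so $|z_i-x_i|\le Ct_0^{-8}$. ∎

### B. Proof of Lemma 2

Fix $2\le\ell\le L_j$ and put $\Delta=1_{W_j}F_\ell-H$. From (6), $\|Z\|\le1/\tau_j$. The eigenvalues of $H^*Z$ are $\min(1,s^2/\tau_j^2)$, where $s$ runs over the singular values of $H$.

Mirsky's inequality bounds the Euclidean distance between two ordered lists of singular values by the Frobenius distance between the matrices. With (R2) it gives $\sum_s(\tau_j-s)_+^2\le\|\Delta\|_F^2$. Therefore

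$$
\|F_\ell^*Z-I\|_F\le\|\Delta^*Z\|_F+\|H^*Z-I\|_F\le3\|\Delta\|_F/\tau_j .
$$

Now write

$$
v^{(j)}_\ell-F_\ell=F_\ell(F_\ell^*Z-I)+(\tilde S_\ell-S_\ell)Z .
$$

On $T_j$, the first term has norm at most $3\kappa_j\|\Delta\|_F$. Sum the squares over $\ell$ and use Parseval's identity. By (3) and Lemma 1, the second terms and the degrees 0 and 1 contribute at most $C\Omega^3L_J\eta\le R^2\eta$. The operator $P_j$ removes all higher degrees and does not increase any component. ∎

### C. Proof of Lemma 3

Write $p_i=p(|x_i|)$. Every estimated position is within $1/25$ of the true one. Thus atom $k$ contributes at most $Ce_k\|\phi\|_{C^1(B(x_k,1/25))}$ to $|\langle g-f,\phi\rangle|$, whether or not it has been detected. With (9), this gives

$$
\frac{|\psi*(g-f)(x)|}{p(|x|)}\le C\Omega^4\sum_k\frac{e_k}{p_k}\exp\big(|x-x_k|^{1/3}-c|x-x_k|^{1/2}\big).
$$

The exponential kernel has bounded integral in $x$ and bounded sum over $k$. Schur's test proves (10).

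Since $\langle f,\varphi_i\rangle=w_i(1,x_i-z_i)$, the error in (8) is $A_i+A_i'$, where

$$
A_i=\langle g-f,\ \varphi_i-\psi*P_j\varphi_i\rangle,\qquad A_i'=\langle P_j(v^{(j)}-u),\varphi_i\rangle .
$$

Both projections in the sweep are onto convex sets containing the true values. It follows that $e_i^+\le3|A_i+A_i'|$.

*a) Blurring at levels $j\ge1$.* Let $Y$ have density $\psi$, independently of $Q_j$, and put $\Phi(x)=Q_j(x+Y)$. Then $A_i=\mathbb E\langle g-f,\varphi_i-\varphi_i\circ\Phi\rangle$, and

$$
\|\varphi_i-\varphi_i\circ\Phi\|_{C^1}\le C\big(t_j\alpha(Q_j)+|Y|\big).
$$

Only atoms at distance less than $1/4$ from $z_i$ or $\Phi^{-1}z_i$ contribute. For fixed $\Phi$, each $i$ involves at most two atoms $k$, and each $k$ is involved in at most two indices $i$ of this level.

Such pairs satisfy $||x_k|-|x_i||\le|Y|+1$, so $p_k/p_i\le\exp((|Y|+1)^{1/3})$. Given $Y$, a fixed atom can be involved in at most $C(1+|Y|)$ levels. Jensen's inequality and (7) now give

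$$
\sum_{i\text{ of level}\ge1}\frac{|A_i|^2}{p_i^2}
\le C\,\mathbb E\Big[(\Lambda^{-2}+|Y|^2)(1+|Y|)e^{2(|Y|+1)^{1/3}}\Big]\|e\|_p^2
\le C(\Lambda^{-2}+\Omega^{-2})\|e\|_p^2 .
$$

The constant does not depend on $\Lambda$.

*b) Blurring at level 0.* Here $\Phi(x)=x+Y$ and $\|\varphi_i\|_{C^2}\le Ct_0\gamma^{-2}=Ct_0^{15}$. At most $Ct_0^3$ atoms contribute, and again $||x_k|-|x_i||\le|Y|+1$. Thus $|A_i|/p_i\le Ct_0^{18}\Omega^{-1}\|e\|_p$. There are at most $Ct_0^3$ indices of level 0, so their total weighted norm is at most $Ct_0^{-1/2}\|e\|_p$.

*c) Extrapolation.* At level $j\ge1$, the functions $\varphi_i$ have disjoint supports in $T_j$ and bounded norms. Moreover $p_i\ge c\,p(t_j/2)\ge cK_j\,p(t_j/4)$. Lemma 2 gives

$$
\sum_{i\text{ of level }j}\frac{|A_i'|^2}{p_i^2}\le C\Omega^{-10}\frac{\|\psi*(g-f)\|_{L^2(W_j)}^2}{p(t_j/4)^2}+\frac{CR^4\eta^2}{p(0)^2}.
$$

The numbers $p(t_j/4)$ at least double with $j$. Hence, for every $x$,

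$$
\sum_{j:\,x\in W_j}\frac{p(|x|)^2}{p(t_j/4)^2}\le2 .
$$

By (10), the first terms sum to at most $C\Omega^{-2}\|e\|_p^2$. At level 0, the function $\varphi_i$ contains only degrees 0 and 1, so Lemma 1 gives $|A_i'|\le Ct_0^3\Omega^3\eta$.

Combining a), b) and c), and taking $\Lambda$, $t_0$ and $R$ large in that order, proves (11). ∎

### D. A fluctuation bound

In the rest of the Appendix, constants may depend on $\beta,\rho,\Lambda$. The perturbation balls are disjoint, so the atoms have intensity at most $C$. We extend $b\in\mathcal H_\ell$ by $b(x)=b(x/|x|)$. For unit $b$ and $\ell\le\Lambda t$, the addition theorem gives

$$
\|b\|_\infty\le C\sqrt t,\qquad\|\nabla_{S^2}b\|_\infty\le Ct^{3/2},\qquad\|\nabla_{S^2}b\|_2\le Ct. \tag{13}
$$

**Lemma 6.** *Let the template be deterministic and satisfy (G1), or be amorphous. Let $t\ge1$ and $\ell\le\Lambda t$. Let $q_b$ be a function from $\mathbb R^3$ to a separable Hilbert space, linear in $b\in\mathcal H_\ell$. Suppose that for all unit vectors $a,b$,*

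$$
\int|q_b|^2\le\nu^2t,\qquad\int\langle a,q_b\rangle^2\le\nu^2,\qquad\sup|q_b|^2\le\nu^2/t .
$$

*Then, with probability at least $1-e^{-t}$, we have $|\int q_b\,d(f-\mathbb Ef)|\le C\nu\sqrt t$ for all unit $b$.*

*Proof.* Group the atoms by the cube of side $2\beta$ containing $y_i$. Each cube contains at most $C$ atoms. The cubes split into eight parity classes, and contributions within a class are independent.

We use Talagrand's inequality in the following form [18]. Let $X$ be a sum of independent centered Hilbert space vectors of norm at most $U$, and let $V=\sup_{|a|=1}\operatorname{Var}\langle a,X\rangle$. Then

$$
|X|\le C\big(\mathbb E|X|+\sqrt{V\lambda}+U\lambda\big)
$$

with probability at least $1-e^{-\lambda}$.

For a fixed $b$ and one class, the hypotheses give $\mathbb E|X|\le C\nu\sqrt t$, $V\le C\nu^2$ and $U\le C\nu/\sqrt t$. Take $\lambda$ to be a large multiple of $t$. A union bound over the classes and over a $1/2$-net of at most $5^{2\ell+1}$ unit vectors $b$ finishes the proof. ∎

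### E. Proof of Lemma 4

Each radius has density at most $C$, and at most $Ct_0^3$ atoms can enter $B(2t_0)$. So (R1) fails with probability at most $Ct_0^6\gamma=C/t_0$.

For (R2), fix $t=t_j$ and $\ell\le\Lambda t$, and put $s=t/(8\beta)\in[\beta,R]$. Below, $b$ denotes a unit vector in $\mathcal H_\ell$.

*a) Every harmonic has mass near the template.* Let

$$
m(r)=\sum_{i:\ s/2-\beta\le|y_i|\le s+\beta}\ \int_{B(y_i,r)}b^2 .
$$

Condition (G2), in polar coordinates, gives $m(\beta)\ge ct^3$. Separation gives $m(2\beta)\le Ct^3$.

On $B(y_i,2\beta)$ the function $(|x|/|y_i|)^\ell b(x)$ is harmonic, and its radial factor lies between two positive constants. The integral of the square of a harmonic polynomial over $B(y_i,r)$ is a polynomial in $r$ with nonnegative coefficients, so it is log-convex in $\log r$. Summing with Hölder's inequality gives

$$
m(\beta)\le C\,m(\rho/2)^\vartheta\,m(2\beta)^{1-\vartheta}
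$$

for a fixed $\vartheta\in(0,1)$. Hence $m(\rho/2)\ge ct^3$.

*b) Many thin shells carry this mass.* Let $h<\rho/2$ be a small constant, chosen in c). Constants depend on $h$ only when they carry it as a subscript. Consider the $n\asymp t/h$ shells $\{kh\le|x|<(k+1)h\}$ contained in $\{s/4\le|x|\le2s\}\subset W_j$.

Call atom $i$ *free* if the radial segment through $x_i$ across its shell lies in $B(y_i,\rho)$. This depends only on its direction and shell index, and it holds whenever $|\zeta_i|\le\rho/2$. Let $V_k(b)$ be the sum of $b(x_i)^2$ over the free atoms in shell $k$. The intensity bound and a) give

$$
\mathbb EV_k(b)\le Cht^2,\qquad\sum_k\mathbb EV_k(b)\ge ct^3 .
$$

So there is $c_1>0$, independent of $h$, such that every $b$ has at least $c_1n$ indices $k$ with $\mathbb EV_k(b)\ge2c_1ht^2$.

The quadratic form $V_k$ is a sum of independent positive semidefinite matrices of norm at most $Ct$, with variance parameter at most $Cht^3$. The matrix Bernstein inequality [19] gives

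$$
\Pr\big(\|V_k-\mathbb EV_k\|>c_1ht^2\big)\le Cte^{-cht}.
$$

Outside these events, every $b$ has at least $c_1n$ indices with $V_k(b)\ge c_1ht^2$.

*c) Small-ball estimate.* Fix a nonzero smooth function $a:\mathbb R\to[0,1]$ supported in $(0,1)$, and put $a_k(x)=a(|x|/h-k)$. Define the linear forms

$$
U_k(b)=\langle f,a_kb\rangle+\langle\mathbb Ef,\ \psi*(a_kb)-a_kb\rangle .
$$

The second term is deterministic. Condition on all directions and shell indices, in the event of b). The forms $U_k$ are then independent.

The radius of a free atom has density proportional to $r^2$ across its whole shell. Hence $\operatorname{Var}U_k(b)\ge cV_k(b)$, while each summand is at most $C\sqrt t$ by (13). If $V_k(b)\ge c_1ht^2$ and $t$ is large in terms of $h$, the Berry–Esseen theorem gives

$$
\Pr\big(|U_k(b)|>c_2\sqrt h\,t\big)\ge\tfrac12,
$$

whatever the mean of $U_k(b)$ is.

Let $\mathsf N(b)$ count the indices $k$ for which this inequality on $|U_k(b)|$ holds. Then $\mathbb E\mathsf N(b)\ge c_1n/2$. The sets being counted are unions of two half-spaces in dimension $2\ell+1$, so they form a class of VC dimension at most $Ct$. The VC bound [20, Theorem 8.3.23], whose proof needs only independence, gives

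$$
\mathbb E\sup_b|\mathsf N(b)-\mathbb E\mathsf N(b)|\le C\sqrt{nt}\le C\sqrt h\,n .
$$

Choose $h$ so that this is at most $c_1n/8$. By the bounded differences inequality, $\mathsf N(b)\ge c_1n/4$ for all $b$ with probability at least $1-e^{-cn}$. On this event,

$$
\sum_kU_k(b)^2\ge ct^3\qquad\text{for all unit }b. \tag{14}
$$

*d) Removing the smoothing error.* Let $G_b=t^{-1}(a_kb)_k$, a function with values in $\mathbb R^n$. The $a_k$ have disjoint supports. So (13) gives, for every unit $d\in\mathbb R^n$,

$$
\int|\nabla G_b|^2\le C_ht,\qquad\int|\nabla\langle d,G_b\rangle|^2\le C_h,\qquad\sup|\nabla G_b|^2\le C_h/t .
$$

In both $L^2$ and $L^\infty$ we have $\|\psi*G-G\|\le C\Omega^{-1}\|\nabla G\|$. Lemma 6 therefore applies to $q_b=\psi*G_b-G_b$ with $\nu=C_h/\Omega$. It gives

$$
\sum_k\big(\langle u,a_kb\rangle-U_k(b)\big)^2\le C_ht^3/\Omega^2 .
$$

For large $t_0$, this and (14) imply $\sum_k\langle u,a_kb\rangle^2\ge ct^3$. The $a_k$ are orthogonal in $\mathcal K$ and have squared norm at most $Ct^2$. Bessel's inequality yields $\|1_{W_j}F_\ell b\|^2\ge c_0^2t$, with $c_0$ independent of $t_0$.

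The failure probability for one pair $(j,\ell)$ is at most $C_ht^2e^{-c_ht}$. For large $t_0$ these probabilities sum to at most $1/t_0$, and $c_0\sqrt{t_j}\ge1$. ∎

### F. Proof of Lemma 5

Fix $t=t_j\le R/4$ and $2\le\ell\le\Lambda t$. The measure $\mathbb Ef$ has bounded density, and this density is constant on $B(R-1)$. Thus $\mathbb Eu$ differs from a constant by at most $Ce^{-c\sqrt R}$ on $T_j\subset B(R/2)$. It follows that $\|1_{T_j}\mathbb EF_\ell\|\le1$.

Define the $\mathcal K$-valued function

$$
q_b(x)(r)=1_{T_j}(r)\int_{S^2}\psi(r\theta-x)b(\theta)\,d\theta,
$$

so that $1_{T_j}F_\ell b=\int q_b\,df$. For unit $a\in\mathcal K$ and unit $b$, the function $\langle a,q_b\rangle=\psi*(1_{T_j}ab)$ has $L^2$ norm at most 1.

For $r\ge t/4$, the decay of $\psi$ gives $\int_{S^2}\psi(r\theta-x)\,d\theta\le C\Omega^3t^{-2}$. By the Cauchy–Schwarz inequality,

$$
|q_b(x)|^2\le C\Omega^3t^{-2}\,\psi*(1_{T_j}b^2)(x).
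$$

The right side has integral at most $C\Omega^3t$ and, by (13), supremum at most $C\Omega^3/t$. Lemma 6 with $\nu=C\Omega^{3/2}$ now gives $\|1_{T_j}F_\ell\|\le C\Omega^{3/2}\sqrt t$, except with probability $e^{-t}$. Divide by $\tau_j$ and take a union bound over $j$ and $\ell$. ∎
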